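# A Short Proof of a Corrected Limit Theorem for Weighting with a Multi-Index Propensity Score

Claude

*Autonomous unpublished manuscript*

**Summary.** Liu, Ma and Wang (2018) estimate the average treatment effect by inverse probability weighting with a kernel-fitted multi-index propensity score. Their main theorem is false as printed, because its variance is incorrect. We give counterexamples and a short, self-contained proof of a corrected theorem, including the expansion of the estimated index. We assume bounded covariates, an index density bounded above and below on a convex support, a smooth link, and a smooth nonnegative kernel such as the Gaussian. The index estimator is the root of the score equation near the true value, whose existence and uniqueness we prove. With suitable bandwidths, the original local linear estimator is covered for one index and, up to a nonrandom bias, for two. A local polynomial of higher degree covers any number of indices. The main idea is that a crude approximation to a smooth function already determines its derivative.

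**Key words:** Average treatment effect; Dimension reduction; Interpolation inequality; Local likelihood; Propensity score.

## 1. Introduction

Weighting by a nonparametrically estimated propensity score can attain the efficiency bound for the average treatment effect (Hahn, 1998; Hirano et al., 2003), but it requires smoothing over all covariates. Liu, Ma and Wang (2018), hereafter LMW, smooth over only $d$ estimated linear combinations. Their Theorem 1 gives a normal limit for the resulting estimator. Its proof projects double kernel sums and relies on an expansion of the estimated index, their Lemma 2, which is proved in a supplement.

The closest later result is Theorem 3.3 of Ghosh et al. (2018). It restores a conditional expectation that is missing in LMW. However, it imports their Lemma 2 and, like them, leaves the covariates uncentered in the coefficient of the index error. Guo et al. (2020) study augmented estimators and set the effect of index estimation aside. Sun et al. (2021) and Huang et al. (2022) treat other single-index estimators. The need to account for an estimated regressor both as an argument and as a conditioning variable was explained by Hahn and Ridder (2013), building on Newey (1994). Mammen et al. (2016) give a general theory for such generated covariates.

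The theorem of LMW cannot be proved as printed: it can assign variance zero to an estimator whose scaled error does not vanish. We prove a corrected statement under conditions (A1)–(A4) of Section 3. We have not seen the supplement containing the conditions of LMW, and we do not claim that theirs imply ours. In particular, we require an infinitely differentiable kernel, and for $d\ge2$ we obtain a limit centered at the true effect only by raising the degree of the local fit. Section 4 shows that local linear fitting can fail when $d=2$.

The main work in this problem is to find how the score and the weighting estimator vary with the trial index. We approximate both by linear functions on a ball of radius $\delta\gg n^{-1/2}$, with the crude error $o_p(\delta)$. Both are smooth on the larger scale of the bandwidth, so an interpolation inequality forces their derivatives to converge. Accuracy of order $n^{-1/2}$ is then needed only at the true index. We never calculate the derivative of a kernel fit with respect to the index. We also use no U-statistics, no entropy bounds, and no result of LMW.

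The individual tools are classical. The interpolation inequality is of Landau–Kolmogorov type; Horowitz and Mammen (2007) apply one to estimated link functions. Piecewise polynomial approximation is as in Birman and Solomjak (1967), and our finite-dimensional variance bound is familiar from series estimation (Newey, 1997). The concavity argument for local likelihood follows Fan et al. (1995) and Carroll et al. (1997). The convolution argument in Lemma 3 follows Newey and McFadden (1994). That efficient propensity estimation subtracts a projection from the influence function is known from Robins et al. (1994). Our contribution is the combination of these tools, together with the correction.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 discusses the scope of the theorem. The Appendix proves the lemmas and the theorem.

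## 2. The Estimator of the Average Treatment Effect

### 2.1. *Notation and Setup*

We observe $n$ independent copies of $(Y,T,X)$, where $T\in\{0,1\}$, $X\in\mathbb R^p$ and $Y=TY^*(1)+(1-T)Y^*(0)$. The target is $\tau=E\{Y^*(1)-Y^*(0)\}$. Throughout, we assume $\{Y^*(1),Y^*(0)\}\perp T\mid X$ and

$$\pi=\mathrm{pr}(T=1\mid X)=H\{\eta(Z)\},\qquad Z=\beta^\top X,\qquad H(t)=\frac{e^t}{1+e^t}.\tag{2.1}$$

The function $\eta$ and the $p\times d$ matrix $\beta=(I_d,\beta_l^\top)^\top$ are unknown, and $d<p$. Let $X_L$ denote the last $p-d$ coordinates of $X$, and put

$$\epsilon=T-\pi,\qquad v=\pi(1-\pi),\qquad r(Z)=E(X_L\mid Z),\qquad \xi=X_L-r(Z),$$

$$D=\eta'(Z)\otimes\xi,\qquad V=E(vDD^\top).$$

Thus $D\epsilon$ is the efficient score of LMW and $V$ is its variance. With $\mu_t=E\{Y^*(t)\mid X\}$, let

$$A=\frac{TY}{\pi}-\frac{(1-T)Y}{1-\pi},\qquad g=\frac{\mu_1}{\pi}+\frac{\mu_0}{1-\pi},\qquad a=E(vgD).$$

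The efficiency bound of Hahn (1998) is $\sigma^2_{\rm eff}=\mathrm{var}(A-g\epsilon)$.

We write $P_n$ for the sample mean, $P$ for expectation over a new observation with the sample held fixed, and $\|\cdot\|_2$ for the $L^2(P)$ norm.

### 2.2. *Estimation of the Propensity Score*

A trial index $b=(I_d,b_l^\top)^\top$ is identified with $\Delta=\mathrm{vec}(b_l-\beta_l)$. Fix an integer $m\ge2$. Let $Q(u)=(1,u^\top,\ldots)^\top$ list the monomials in $u\in\mathbb R^d$ of degree less than $m$. Given a kernel $K$ and a bandwidth $h$, the local fit $\hat\theta(x,b)$ solves

$$\Psi_n(\theta):=h^{-d}P_n\big[\{T-H(\theta^\top Q(u))\}Q(u)K(u)\big]=0,\qquad u=\frac{b^\top(X-x)}h.\tag{2.2}$$

Denote its constant coefficient by $\hat\eta_b(x)$ and its vector of linear coefficients by $h\hat\eta_b'(x)$. Set

$$\hat\pi_b=H(\hat\eta_b),\qquad \hat r_b(x)=\frac{P_n\{X_LK(u)\}}{P_nK(u)},\qquad \hat D_b(x)=\hat\eta_b'(x)\otimes\{x_L-\hat r_b(x)\}.$$

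The index estimator $\hat\beta$ solves

$$U_n(b):=P_n\big[\hat D_b(X)\{T-\hat\pi_b(X)\}\big]=0.\tag{2.3}$$

### 2.3. *Estimation of the Average Treatment Effect*

The estimator is $\hat\tau=\tau_n(\hat\beta)$, where

$$\tau_n(b)=P_n\left\{\frac{TY}{\hat\pi_b(X)}-\frac{(1-T)Y}{1-\hat\pi_b(X)}\right\}.$$

REMARK 1. *For $m=2$, equation (2.2) is (2.7)–(2.8) of LMW, and $\hat\beta$ and $\hat\tau$ are their $\hat\beta_2$ and $\hat\tau$. There is no trimming or sample splitting. For $m>2$ we reduce the bias through the degree of the fit. A kernel of order above two would have $\int uu^\top K(u)\,du=0$, which makes the limiting Jacobian of the local linear equations singular.*

## 3. Asymptotic Properties

We use the following conditions.

- **(A1)** $K\ge0$ and $K(0)>0$. The kernel is infinitely differentiable, and it and its derivatives decay faster than every power.
- **(A2)** $X$ is bounded. The support $\mathcal Z$ of $Z$ is convex, and $Z$ has a density $f$ bounded away from zero and infinity on $\mathcal Z$.
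- **(A3)** On $\mathcal Z$, $\eta$ has $m$ continuous derivatives and $r$ is Lipschitz. The matrix $V$ is nonsingular, and $EY^2<\infty$.
- **(A4)** The bandwidth is nonrandom, and $h\asymp n^{-\kappa}$ with $1/(2m+2)<\kappa<1/\max(2d,d+2)$.

These conditions keep $\pi$ away from 0 and 1. They require no smoothness of $f$, $\mu_0$ or $\mu_1$, and they allow $X_L$ to be discrete.

By (A4), we can choose $\alpha$ and $\lambda$ with $\max(\kappa,1/4)<\alpha<\min\{m\kappa,(1-d\kappa)/2\}$ and $\kappa<\lambda<\alpha$. Put $\rho=n^{-\alpha}$ and $\delta=n^{-\lambda}$. Then

$$h^m+(nh^d)^{-1/2}\ll\rho\ll\delta\ll h,\qquad \rho^2\ll n^{-1/2},\tag{3.1}$$

where $\ll$ means smaller by a positive power of $n$.

Let $\mathcal B=\{b:|\Delta|\le\delta\}$. Write $z=\beta^\top x$, and let $\mathcal X=\{x:z\in\mathcal Z,\ |x_L|\le C\}$, where $C$ bounds $|X_L|$. We regard $\pi$, $v$ and $D$ as functions on $\mathcal X$, and drop the subscript $b$ when $b=\beta$.

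Call a random function $F(x,b)$ *tame* if $F$ and each of its partial derivatives in the scaled coordinates $(z/h,\,x_L,\,\Delta/h)$ are $O_p(1/h)$, uniformly on $\mathcal X\times\mathcal B$. The bound may depend on the order of the derivative.

The first lemma gives crude bounds on the local fit.

LEMMA 1. *Assume (A1)–(A4). With probability tending to one, (2.2) has a unique solution at every point of $\mathcal X\times\mathcal B$. Uniformly on this set:*

*(a) $\hat\pi_b-\pi=vD^\top\Delta+o_p(\delta)$ and $\hat D_b-D=o_p(1)$.*

*(b) At $b=\beta$, the errors $\hat\pi-\pi$, $h(\hat\eta'-\eta')$ and $\hat r-r_h$ are $O_p(\rho)$, for a nonrandom function $r_h=r+O(h)$.*

*(c) The functions $\hat\pi_b$, $\hat\eta_b'$, $\hat\eta_b'\otimes\hat r_b$, $\hat D_b$, $U_n$ and $\tau_n$ are tame.*

The second lemma is the source of the simplification. Both of its parts come from Taylor's formula.

LEMMA 2. *Assume (A2) and (A4), and let $F$ be tame.*

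*(a) Let $R_b=W_n^\top F(X,b)-G_n$, where $W_n$ and $G_n$ are nonrandom square-integrable functions of one observation and $\|W_n\|_2=O(1)$. Then, uniformly on $\mathcal B$,*

$$|(P_n-P)R_b|\le O_p(\rho)\|R_b\|_2+O_p(n^{-1}).$$

*(b) If $F$ depends only on $b$ and $\sup_{\mathcal B}|F|=o_p(\delta)$, then $\sup_{\mathcal B}|\nabla_\Delta F|=o_p(1)$.*

The third lemma evaluates averages of the propensity error at the true index.

LEMMA 3. *Assume (A1)–(A4). Let $W_n$ be nonrandom functions of one observation, with $W_n\to W$ in $L^2(P)$. Then there are constants $\zeta_n=O(h^m\|W_n\|_2)$ such that*

$$P_n\{W_n(\hat\pi-\pi)\}=P_n\{E(W\mid Z)\epsilon\}+\zeta_n+o_p(n^{-1/2}).$$

THEOREM 1. *Assume (A1)–(A4), and fix any $\lambda\in(\kappa,1/2)$. With probability tending to one, (2.3) has exactly one root $\hat\beta$ in the ball $|\Delta|\le n^{-\lambda}$. This root satisfies*

$$\mathrm{vec}(\hat\beta_l-\beta_l)=V^{-1}P_n(D\epsilon)+o_p(n^{-1/2}).\tag{3.2}$$

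*There are constants $B_n=O(h^m)$ such that*

$$\hat\tau-\tau=P_n\big[A-\tau-\{E(g\mid Z)+a^\top V^{-1}D\}\epsilon\big]+B_n+o_p(n^{-1/2}).\tag{3.3}$$

*Hence $\sqrt n(\hat\tau-\tau-B_n)\to N(0,\sigma^2)$ in distribution, where*

$$\begin{aligned}\sigma^2&=\sigma^2_{\rm eff}+E\big[v\{g-E(g\mid Z)-a^\top V^{-1}D\}^2\big]\\&=\sigma^2_{\rm eff}+E\{v\,\mathrm{var}(g\mid Z)\}-a^\top V^{-1}a.\end{aligned}\tag{3.4}$$

*If also $nh^{2m}\to0$, then $\sqrt n(\hat\tau-\tau)\to N(0,\sigma^2)$ in distribution.*

REMARK 2. *LMW describe their root as $\sqrt n$-consistent. By uniqueness, every such sequence of roots equals $\hat\beta$ with probability tending to one. Equation (3.2) also proves the index limit stated in their Lemma 2.*

REMARK 3. *Condition (A4) is compatible with $nh^{2m}\to0$ exactly when $m>d$. For the local linear fit with $d=1$, the resulting range is $1/4<\kappa<1/3$. The upper limits in (A4) are also implicit in LMW: their proof has a remainder of order $n^{-1/2}h^{-d}$, and their variance bound for $\hat\eta'$ is of order $(nh^{d+2})^{-1}$.*

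## 4. Counterexamples to the Published Statement

### 4.1. *The Printed Variance*

Theorem 1 of LMW gives the limiting variance as

$$\mathrm{var}\left[A-\left\{\frac{Y^*(1)}{\pi}+\frac{Y^*(0)}{1-\pi}\right\}\epsilon\right]+a_0^\top V^{-1}a_0,\qquad a_0=E\{vg\,\eta'(Z)\otimes X_L\}.\tag{4.1}$$

Checking $T=0$ and $T=1$ shows that the expression in square brackets equals $Y^*(1)-Y^*(0)$.

Let $Y^*(1)=Y^*(0)=N$, where $N$ is independent of $(X,T)$ and is either standard normal or a symmetric random sign. Then $\tau=0$, $g=0$, and (4.1) is zero.

However, $\sqrt n\hat\tau=n^{-1/2}\sum_ic_iN_i$, where the weights satisfy $|c_i|\ge1$ and depend only on the covariates and treatments. Conditionally on these, the sum has second moment $s^2\ge1$ and fourth moment at most $3s^4$. The Paley–Zygmund inequality gives

$$\mathrm{pr}(|\sqrt n\hat\tau|\ge1/2)\ge3/16.$$

This contradicts the printed limit. The argument does not use (A1)–(A4): it applies to every design, kernel, bandwidth and choice of root for which the estimator is defined.

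### 4.2. *Substituting the Efficiency Bound*

LMW identify the first term of (4.1) with Hahn's bound. Replacing it by that bound does not repair the theorem.

Let $X=(Z^\top,X_L)^\top$, with $Z$ uniform on $[0,1]^d$ and $X_L$ independent of $Z$ and uniform on $[-1,1]$. Take $\beta_l=0$, $\eta(z)=|z|^2$, $m=2$ and the standard Gaussian kernel. Let $d=1$, $1/4<\kappa<1/3$, and $Y^*(1)=Y^*(0)=3X_L^2-1$.

Then (A1)–(A4) hold and $g=Y/v$. Each of $\sigma^2_{\rm eff}$, $a_0$, $a$ and $E(g\mid Z)$ is zero, so the amended formula still gives zero. Theorem 1 gives $\sigma^2=E(Y^2)E(1/v)\ge16/5$.

Two steps in Appendix A.2 of LMW account for the difference between (4.1) and (3.4). The projection of their term $T_2$ omits a conditional expectation given $Z$. Their bound on $T_3$ ignores the refitting of $\hat\eta$ when the index moves, which is what replaces $X_L$ by $\xi$ in $a$.

### 4.3. *The Smoothing Bias*

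Keep the preceding design with $d\in\{1,2\}$, but let $Y^*(1)=Y^*(0)=1$, so that $g=1/v$. The proof of Theorem 1 gives $B_n=-\zeta_n$, where $\zeta_n$ is the integral (A.6) with $w=1/v$.

Here $\int QQ^\top K=I$, so $k_n\to e/v$ in that integral, where $e$ is the first unit vector. The expression in braces is at most $h^2|t|^2$ in absolute value, and it equals $h^2|t|^2\{v(z)+o(1)\}$ for fixed $z$ and $t$. Dominated convergence gives $B_n/h^2\to-d$.

Consequently $\sqrt n(\hat\tau-\tau)\to-\infty$ in probability whenever $1/6<\kappa<1/4$. This includes $h=n^{-1/5}$. For the local linear fit with $d=2$, it includes every bandwidth allowed by (A4).

## 5. Conclusion and Discussions

Under (A1)–(A4) and undersmoothing, the weighting estimator is asymptotically normal about $\tau$ with variance (3.4). It attains Hahn's bound exactly when $g$ is the sum of a function of $Z$ and a linear combination of the coordinates of $D$. This holds, for example, when both outcome regressions depend on $X$ only through $Z$.

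The proof gains its brevity from the smoothness of the kernel. It does not cover kernels that are merely Lipschitz, such as the Epanechnikov kernel permitted by Ghosh et al. (2018). Nor does it cover cross-validated bandwidths, index densities that approach zero, or roots of (2.3) outside the balls in Theorem 1.

## Appendix

### A.1. *Proof of Lemma 1*

All bounds are uniform over $\mathcal X\times\mathcal B$ and over $\theta$ in a sufficiently large fixed ball. Put $u_0=(Z-z)/h$, so that

$$u-u_0=h^{-1}(b_l-\beta_l)^\top(X_L-x_L)=O(|\Delta|/h)=o(1).$$

*Kernel averages.* Let $\omega(u)=(1+|u|)^{-d-1}$. Let $\phi$ be a coordinate of the summand in (2.2), of its $\theta$-derivative, or of $K(u)$, $X_LK(u)$ or $\omega(u)$. Then $\phi$ is Lipschitz in $(u,\theta)$ and $|\phi|\le C\omega(u)$. Since $f$ is bounded, $P\omega(u)=O(h^d)$ and $P\phi^2=O(h^d)$. Bernstein's inequality gives

$$\mathrm{pr}\{|(P_n-P)\phi|>h^d\rho\}\le2\exp(-cnh^d\rho^2).$$

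By (3.1), $nh^d\rho^2$ grows as a power of $n$. Take a union bound over a grid of mesh $n^{-2}$ in $(x,b,\theta)$. Between grid points, $h^{-d}\phi$ changes by $O(h^{-d-1}n^{-2})=O(n^{-1})$. Therefore

$$h^{-d}(P_n-P)\phi=O_p(\rho).\tag{A.1}$$

In particular,

$$-\partial_\theta\Psi_n(\theta)=J(\theta,z)+O_p(\rho+|\Delta|/h),\tag{A.2}$$

where $J(\theta,z)=\int H'\{\theta^\top Q(t)\}Q(t)Q(t)^\top K(t)f(z+ht)\,dt$.

Shrinking a ball inscribed in $\mathcal Z$ toward $z$ shows, by convexity, that $K(t)f(z+ht)$ is bounded below on a ball of fixed radius with bounded center. No nonzero polynomial vanishes on a ball. By compactness, the eigenvalues of $J$ are thus uniformly bounded away from zero. So is $h^{-d}PK(u_0)$.

Put $r_h(z)=P\{r(Z)K(u_0)\}/PK(u_0)$. Then $r_h=r+O(h)$ because $r$ is Lipschitz, and (A.1) gives $\hat r_b=r_h+O_p(\rho+|\Delta|/h)$.

*The local fit.* Let $\theta_z^\top Q(t)$ be the Taylor polynomial of degree $m-1$ of $t\mapsto\eta(z+ht)$. Let $e$ be the first unit vector, and set $\theta^*=\theta_z+e\,D(x)^\top\Delta$. Taylor's formula and the Lipschitz property of $r$ give

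$$\begin{aligned}\theta^{*\top}Q(u)&=\eta(Z)+\{\eta'(z)\otimes(X_L-x_L)+D(x)\}^\top\Delta+O(h^m+h|\Delta|)\\&=\eta(Z)+\{\eta'(z)\otimes\xi\}^\top\Delta+O(h^m+h|\Delta|).\end{aligned}$$

These remainders carry a factor polynomial in $|u_0|$, which the decay of $K$ absorbs on integration. Expanding $H$ and replacing $Q(u)K(u)$ by $Q(u_0)K(u_0)$ yields

$$E\Psi_n(\theta^*)=-h^{-d}P\big[v(Z)Q(u_0)K(u_0)\{\eta'(z)\otimes\xi\}^\top\Delta\big]+O(h^m+h|\Delta|+|\Delta|^2/h).$$

The first term vanishes because $E(\xi\mid Z)=0$.

Since $K\ge0$, $\Psi_n$ is the gradient of a concave function. By (A.2), with probability tending to one its Hessian is at most $-cI$ on the unit ball about $\theta^*$. By (A.1), $\Psi_n(\theta^*)=o_p(1)$. Hence $\Psi_n$ has a unique zero, which lies within $|\Psi_n(\theta^*)|/c$ of $\theta^*$. That is,

$$\hat\theta=\theta_z+e\,D(x)^\top\Delta+O_p(\rho+h|\Delta|+|\Delta|^2/h).\tag{A.3}$$

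The remainder is $o_p(\delta)$ on $\mathcal B$ and $O_p(\rho)$ at $b=\beta$. Together with the bound on $\hat r_b$, this proves (a) and (b).

For later use, take $b=\beta$ and write $J_z=J(\theta_z,z)$. By (A.2) and (A.3), $\Psi_n(\theta_z)=\{J_z+O_p(\rho)\}(\hat\theta-\theta_z)$. Hence

$$\hat\pi-\pi=v(z)\,e^\top J_z^{-1}\Psi_n(\theta_z)+O_p(\rho^2).\tag{A.4}$$

*Tameness.* The derivatives of $u$ in the scaled coordinates are bounded. Every derivative of $\Psi_n$ in these coordinates and $\theta$ is therefore bounded by $Ch^{-d}P_n\omega(u)=O_p(1)$. By the implicit function theorem, each derivative of $\hat\theta$ is a polynomial in these derivatives and the entries of $(\partial_\theta\Psi_n)^{-1}$, so it is $O_p(1)$. The quotient rule gives the same bound for $\hat r_b$.

Each function in (c) is a fixed smooth function of $(\hat\theta,\hat r_b,x_L)$, multiplied by $1$ or $h^{-1}$, or a sum of sample means of such functions with integrable weights. This proves (c). □

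### A.2. *Proof of Lemma 2*

(a) Put $\gamma=(1-d\kappa-2\alpha)/p>0$. Partition $\mathcal X$ by cubes of side $n^{-\gamma}$ in the coordinates $(z/h,x_L)$. This gives $O(n^{p\gamma}h^{-d})=O(n\rho^2)$ convex pieces. On each piece, replace $F(\cdot,b)$ by a Taylor polynomial of fixed degree $k-1$, where $k\gamma\ge2$. The uniform error is $O_p(h^{-1}n^{-2})=O_p(n^{-1})$. Thus $P_nR_b$, $PR_b$ and $\|R_b\|_2$ each change by $O_p(n^{-1})$.

The modified function $\tilde R_b$ lies in the span of $G_n$ and the products of the coordinates of $W_n$ with piecewise monomials. This space is nonrandom, does not depend on $b$, and has dimension $O(n\rho^2)$. If $(\phi_j)$ is an $L^2(P)$-orthonormal basis of it, the Cauchy–Schwarz inequality gives, almost surely,

$$|(P_n-P)\tilde R_b|^2\le\|\tilde R_b\|_2^2\sum_j\{(P_n-P)\phi_j\}^2.$$

Each term of the sum has expectation at most $1/n$, so the sum is $O_p(\rho^2)$.

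(b) For $k\ge2$, every smooth function on a ball of radius $\delta$ satisfies

$$\sup|\nabla F|\le C_k\big(\delta^{-1}\sup|F|+\delta^{k-1}\sup|\nabla^kF|\big).\tag{A.5}$$

To see this, rescale to $\delta=1$. The function differs from its Taylor polynomial of degree $k-1$ by at most $C_k\sup|\nabla^kF|$ in the $C^1$ norm. On polynomials of that degree, the $C^1$ and supremum norms are equivalent. This proves (A.5).

In our case the first term in (A.5) is $o_p(1)$. Tameness gives $\nabla_\Delta^kF=O_p(h^{-k-1})$, so the second term is $O_p\{h^{-2}(\delta/h)^{k-1}\}$. By (3.1), it is $o_p(1)$ for a sufficiently large fixed $k$. □

### A.3. *Proof of Lemma 3*

Let $w_n=E(W_n\mid Z)$ and $w=E(W\mid Z)$. By Lemmas 1 and 2(a), and because $\hat\pi$ depends on $x$ only through $z$,

$$P_n\{W_n(\hat\pi-\pi)\}=P\{w_n(\hat\pi-\pi)\}+O_p(\rho^2).$$

Define $k_n(z)=w_n(z)f(z)v(z)J_z^{-1}e$ on $\mathcal Z$, and extend $k_n$ and $w$ by zero. Insert (A.4) and interchange the integral over $z$ with the sample mean. The right side becomes $P_n(\tilde w_n\epsilon+s_n)+O_p(\rho^2)$, where

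$$\begin{aligned}\tilde w_n(Z)&=\int k_n(Z-ht)^\top Q(t)K(t)\,dt,\\ s_n(Z)&=\int k_n(Z-ht)^\top Q(t)K(t)\big\{\pi(Z)-H(\theta_{Z-ht}^\top Q(t))\big\}\,dt.\end{aligned}$$

The expression in braces is $O(h^m|t|^m)$. Minkowski's inequality and (A2) therefore give $\|s_n\|_2=O(h^m\|W_n\|_2)$.

Let $M=\int QQ^\top K$, and note that $\int QK=Me$. At Lebesgue points of $f$, $J_z\to f(z)v(z)M$. Since $J_z^{-1}$ is bounded, $k_n\to wM^{-1}e$ in $L^2(dz)$. Continuity of translation in $L^2$ now gives $\tilde w_n\to w\,e^\top M^{-1}Me=w$ in $L^2$.

By Chebyshev's inequality, $P_n\{(\tilde w_n-w)\epsilon\}$ and $(P_n-P)s_n$ are $o_p(n^{-1/2})$. The lemma follows with

$$\zeta_n=Ps_n=\iint k_n(z)^\top Q(t)K(t)\big\{\pi(z+ht)-H(\theta_z^\top Q(t))\big\}f(z+ht)\,dt\,dz.\tag{A.6}$$

□

### A.4. *Proof of Theorem 1*

We may assume $\lambda<\alpha$. Indeed, the root found below is $\sqrt n$-consistent, so with probability tending to one it also lies in any smaller ball with $\lambda<1/2$.

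Let $G=TY/\pi^2+(1-T)Y/(1-\pi)^2$. Unconfoundedness gives $EA=\tau$ and $E(G\mid X)=g$. Expanding the reciprocals in $\tau_n$ gives, uniformly on $\mathcal B$,

$$\tau_n(b)=P_nA-P_n\{G(\hat\pi_b-\pi)\}+O_p\Big(\sup_x|\hat\pi_b-\pi|^2\Big).\tag{A.7}$$

*Step 1: the slopes.* Since $P(\hat D_b\epsilon)=0$, Lemma 2(a) gives $P_n(\hat D_b\epsilon)=O_p(\rho)=o_p(\delta)$. Lemma 1(a), equation (A.7) and the law of large numbers now give, uniformly on $\mathcal B$,

$$\begin{aligned}U_n(b)&=P_n(\hat D_b\epsilon)-P_n\{\hat D_b(\hat\pi_b-\pi)\}=-V\Delta+o_p(\delta),\\ \tau_n(b)&=P_nA-P_n(GvD^\top)\Delta+o_p(\delta)=\tau-a^\top\Delta+o_p(\delta).\end{aligned}$$

Apply Lemma 2(b) to the tame functions $U_n+V\Delta$ and $\tau_n-\tau+a^\top\Delta$. Uniformly on $\mathcal B$,

$$\nabla_\Delta U_n=-V+o_p(1),\qquad \nabla_\Delta\tau_n=-a+o_p(1).\tag{A.8}$$

The map $\Delta\mapsto\Delta+V^{-1}U_n(b)$ thus has values $o_p(\delta)$ and derivative $o_p(1)$. With probability tending to one, it is a contraction of the ball into itself. On that event, $U_n$ has exactly one root in $\mathcal B$.

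*Step 2: the values at $\beta$.* Equation (A.7), Lemma 1(b) and Lemma 3 with $W_n=G$ give

$$\tau_n(\beta)=P_n\{A-E(g\mid Z)\epsilon\}+B_n+o_p(n^{-1/2}),\qquad B_n=-\zeta_n=O(h^m).\tag{A.9}$$

For the score, put $\hat W=\hat\eta'\otimes(\hat r-r)$. Then

$$U_n(\beta)-P_n(D\epsilon)=P_n\big[\{\hat\eta'(T-\hat\pi)-\eta'\epsilon\}\otimes\xi\big]-P_n\{\hat W(T-\hat\pi)\}.$$

In the first term on the right, the factor in braces is uniformly $o_p(1)$ and depends only on $(Z_j,T_j)_{j\le n}$. Given these variables, the $\xi_i$ are independent and bounded. They also have mean zero, because (2.1) implies $T\perp X\mid Z$. This term therefore has conditional second moment $o_p(n^{-1})$, and it is $o_p(n^{-1/2})$.

For the second term, put $W_n=\eta'\otimes(r_h-r)$, which is nonrandom and $O(h)$. By Lemma 1(b),

$$\hat W-W_n=\hat\eta'\otimes(\hat r-r_h)+(\hat\eta'-\eta')\otimes(r_h-r)=O_p(\rho)$$

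uniformly. Hence

$$P_n\{\hat W(T-\hat\pi)\}=P_n\{(\hat W-W_n)\epsilon\}+P_n(W_n\epsilon)-P_n\{W_n(\hat\pi-\pi)\}+O_p(\rho^2).$$

The first summand is $O_p(\rho^2)$ by Lemma 2(a), applied with $F=(\hat\eta'\otimes\hat r,\hat\eta')$, because its $P$-mean is zero. The second is $O_p(hn^{-1/2})$. The third is $O(h^{m+1})+o_p(n^{-1/2})$ by Lemma 3 with $W=0$. By (3.1) and (A4), all three are $o_p(n^{-1/2})$. Thus

$$U_n(\beta)=P_n(D\epsilon)+o_p(n^{-1/2}).\tag{A.10}$$

*Step 3: the limit.* Let $\hat\Delta=\mathrm{vec}(\hat\beta_l-\beta_l)$. Integrating (A.8) along the segment from $\beta$ to $\hat\beta$ gives

$$0=U_n(\beta)-\{V+o_p(1)\}\hat\Delta,\qquad \hat\tau=\tau_n(\beta)-\{a+o_p(1)\}^\top\hat\Delta.$$

With (A.10), the first equation proves (3.2). With (A.9), the second then proves (3.3).

The summand in (3.3) has mean zero and equals

$$(A-\tau-g\epsilon)+\{g-E(g\mid Z)-a^\top V^{-1}D\}\epsilon.$$

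Its two parts are uncorrelated, because $E(A-g\epsilon\mid X,T)=\mu_1-\mu_0$ and $E(\epsilon\mid X)=0$. This gives the first line of (3.4). The second line follows on expanding the square, since $E(D\mid Z)=0$ implies $E[v\{g-E(g\mid Z)\}D]=a$. The central limit theorem completes the proof. □
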